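# On the Price of Turning Points in Single-Index Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Single-index models with a monotone Lipschitz link can be learned in polynomial time under any bounded covariate distribution. We determine what it costs to let the link change direction. Suppose the unknown link is $s$-Hölder with at most $m\ge1$ turning points, and the regression function is within $L^2$ distance $\phi$ of the model. We show that the best excess square loss attainable from $n$ samples in polynomial time is

$$\left(n^{-1}+\phi^2\right)^{\alpha+o(1)},\qquad \alpha=\min\Big\{\frac12,\ \frac{s}{s+m}\Big\}.$$

The upper bound is unconditional and dimension-free. The lower bound covers all polynomial-time learners, including improper ones, and assumes the hardness of Learning with Errors with polynomial modulus. It holds even when the dimension is an arbitrarily small power of $n$, where exhaustive search attains $O(n^{-2s/(2s+1)}+\phi^2)$. For well-specified Lipschitz links, the optimal polynomial-time rate is therefore $n^{-1/(m+1)}$.

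## 1 Introduction

A single-index model predicts a label through an unknown function of one unknown projection, $\mathbb E[y\mid x]=\sigma(\langle w,x\rangle)$. It is among the simplest models in which a feature and a nonlinearity must be learned together. Writing $g$ for the unknown link, Kakade et al. [2011] posed the problem as follows:

> *"1) What statistical rate is achievable for simultaneous estimation of g and w? 2) Is there a computationally efficient algorithm for this joint estimation?"*

For monotone links, the Isotron and its successors achieve polynomial rates in polynomial time under any bounded covariate distribution [Kalai and Sastry, 2009; Kakade et al., 2011]. Many useful links are not monotone, including GELU, SiLU, the absolute value and bell-shaped response curves. Their theory has largely been developed for Gaussian covariates.

Two obstacles stand in the way of a sharp distribution-free theory. (1) Analyses of monotone models use the inverse of the link, which no longer exists. (2) Cryptographic reductions usually rule out every polynomial sample size, whereas a sharp rate requires hardness that stops at a specific polynomial. We address the following question: *what is the best rate that an efficient learner can achieve when the link turns $m$ times?*

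We find the exponent for every $m\ge1$ and every smoothness $s>0$, in both the sample size and the misspecification. For the lower bound, we use Learning with Errors (LWE) to place a small oscillating bump at every point of a hidden lattice. The lattice is redrawn for each example. The bump at the origin survives this averaging, and the others cancel to an order determined by $m$.

For the upper bound, we replace the inverse link by a polynomial whose roots are the points where the link crosses the current prediction. This polynomial can have degree $m+1$, one more than the lower bound suggests. A variance-sensitive form of calibration removes the cost of the extra degree.

## 2 Related Work

Distribution-free learning of monotone index models goes back to Kalai [2004] and Kalai and Sastry [2009]. Kakade et al. [2011] proved the rates $\tilde O(n^{-1/4})$ and $\tilde O((d/n)^{1/3})$ for monotone Lipschitz links. Calibration later gave agnostic guarantees [Gollakota et al., 2023] and better sample complexity for omniprediction [Hu et al., 2024; Okoroafor et al., 2025]. Without computational constraints, monotonicity is unnecessary [Rakhlin et al., 2015]. Polynomial approximation also dispenses with it, but the resulting dimension-free bounds are exponential in the inverse accuracy for general Lipschitz links [Shalev-Shwartz et al., 2011; Goel et al., 2017]. Under Gaussian covariates, the information and generative exponents govern the dependence on dimension [Ben Arous et al., 2021; Damian et al., 2024]. Periodic links are cryptographically hard when their number of oscillations grows with the dimension [Song et al., 2021]. We know of no earlier publication that identifies the polynomial-time rate for a fixed number of turning points.

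Appendix A credits the techniques used in our proofs.

## 3 Theoretical Results

### 3.1 Problem Setting

**Links.** Fix an integer $m\ge1$ and reals $s,L>0$, and put $\ell=\lceil s\rceil-1$. The class $\Sigma(m,s,L)$ consists of the functions $\sigma:[-1,1]\to[0,1]$ with two properties.

(1) **At most $m$ turning points:** there are $-1=a_0<\dots<a_{m+1}=1$ such that $\sigma$ is monotone on each piece $[a_{i-1},a_i]$. Flat parts are allowed.

(2) **Smoothness $s$:** $|\sigma^{(j)}|\le L$ for $1\le j\le\ell$, and $|\sigma^{(\ell)}(z)-\sigma^{(\ell)}(z')|\le L|z-z'|^{s-\ell}$.

**Data Distribution.** We observe $n\ge3$ independent copies of $(x,y)\in\mathbb R^d\times[0,1]$ with $\|x\|_2\le1$. Let $g(x)=\mathbb E[y\mid x]$, and let $\|\cdot\|$ be the $L^2$ norm under the law of $x$. The distribution belongs to $\mathcal P_d(\phi)$ if

$$\|g-\sigma(\langle w,\cdot\rangle)\|\le\phi\qquad\text{for some }\sigma\in\Sigma(m,s,L),\ \|w\|_2\le1 .$$

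The law of $x$ is otherwise arbitrary and unknown.

**Learners and Risk.** A learner outputs any predictor $h$ with values in $[0,1]$. Its risk is $\mathbb E\|h-g\|^2$, the expected excess square loss. It is *efficient* if training and evaluation take randomized time $\mathrm{poly}(n,d)$, with real inputs read bit by bit. Throughout,

$$\alpha=\min\{1/2,\ s/(s+m)\},$$

and $\lesssim$ and $O(\cdot)$ hide constants depending on $m,s,L$.

Only the lower bound needs the next assumption. Let $\chi_k$ be $\mathcal N(0,k)$ rounded to the nearest integer.

**Assumption 3.1 (LWE).** Fix any constant $C\ge2$ and let $q$ be the least prime above $k^C$. No randomized $\mathrm{poly}(k)$-time algorithm distinguishes the following two sources with error probability tending to zero.

(1) **Planted:** a secret $\xi\sim\chi_k^{k}$ is drawn once. Each sample is $(\mathbf a,\langle\mathbf a,\xi\rangle+e\bmod q)$, with fresh uniform $\mathbf a\in\mathbb Z_q^k$ and $e\sim\chi_k$.

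(2) **Null:** each sample is uniform on $\mathbb Z_q^k\times\mathbb Z_q$.

**Remark.** This is decision LWE in normal form. It holds unless the worst-case lattice problems GapSVP and SIVP can be approximated within polynomial factors in quantum polynomial time [Regev, 2009; Applebaum et al., 2009].

### 3.2 The Failure of Efficient Learners to Reach the Statistical Rate

We begin with a standard benchmark, in which the number of turning points plays no role.

**Proposition 3.2 (Proved in Appendix B.1).** *An inefficient learner has risk $\lesssim\phi^2+n^{-2s/(2s+1)}+d\log n/n$ on $\mathcal P_d(\phi)$.*

**Theorem 3.3 (Proved in Appendix B.2).** *Suppose Assumption 3.1 holds. Fix $\kappa>0$ and $\omega\in(0,\infty]$, and let $\phi_n^2=n^{-\omega}$, with $\phi_n=0$ if $\omega=\infty$. Let $\beta>\alpha\min\{1,\omega\}$. Then no efficient learner has risk at most $n^{-\beta}$ for all large $n$, all $d\le n^\kappa$ and all distributions in $\mathcal P_d(\phi_n)$.*

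**Remark 1.** Since $\alpha<2s/(2s+1)$, there is a polynomial gap between statistical and computational rates for every $m\ge1$ and $s>0$. This is so even with binary labels and no misspecification.

**Remark 2.** The hard link does not depend on the LWE secret, and the reduction can generate any polynomial number of additional covariates. The theorem therefore remains true if the learner is given the link and polynomially many unlabeled examples.

### 3.3 The Power of Variance-Sensitive Calibration

For a continuous, strictly increasing link, the residual $\sigma(z)-t$ has the sign of $z-\sigma^{-1}(t)$. The following inequality replaces that fact. For a function $b$ on an interval, let $\|b\|_{BV}$ be its supremum norm plus its total variation.

**Theorem 3.4 (Proved in Appendix B.3).** *Let $s\le m$, $\sigma\in\Sigma(m,s,L)$ and $\nu\in(0,1]$. The set $[-1,1]\setminus\{\sigma(a_0),\dots,\sigma(a_{m+1})\}$ can be partitioned into $O(\log(2/\nu))$ intervals with the following property. For each interval $I$ there are $c\in[-1,1]$, $|\mu|\le1/\nu$ and polynomials*

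$$T_t(z)=\mu(z-c)^{m+1}+\sum_{j=0}^m b_j(t)z^j,\qquad \|b_j\|_{BV}\lesssim1,$$

*such that, for all $t\in I$ and $z\in[-1,1]$,*

$$(\sigma(z)-t)\,T_t(z)\ \ge\ c_0\Big(|\sigma(z)-t|^{1+m/s}+\nu\mu^2(z-c)^2\Big)-C\nu. \tag{1}$$

*The constants $c_0,C>0$ depend only on $m,s,L$.*

**Remark.** The leading coefficient $\mu$ can be large, so it amplifies sampling noise. The term $\nu\mu^2(z-c)^2$ pays for this, provided the learner's calibration error scales with the size of the test on the data.

**The Learner.** Let $\mathcal G=\{0,1/n,\dots,1\}$. Let $\mathcal A$ be the set of pairs $(I,\eta)$, where $I$ is a set of consecutive points of $\mathcal G$ and $\eta=\pm2^{-j}$ with $1\le j\le\lceil\log_2n\rceil$. For each pair, keep a symmetric $n\times n$ matrix $S_{I,\eta}$, initially zero.

Let $v_i\in\mathbb R^n$ be the $i$-th row of the lower-triangular Cholesky factor of

$$\Gamma_{ij}=\tfrac12\Big(\tfrac{1+\langle x_i,x_j\rangle}{2}\Big)^m+\tfrac12\mathbf 1\{i=j\}.$$

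Then $\|v_i\|_2\le1$, and $v_i$ depends only on $x_1,\dots,x_i$. Round $i=1,\dots,n$ has three steps.

1. Compute $F_i(t)=\sum_{(I,\eta)\in\mathcal A}\eta\,\mathbf 1_I(t)\,v_i^\top\exp(S_{I,\eta})v_i$ for $t\in\mathcal G$.
2. Choose a distribution $p_i$ on $\mathcal G$. If $F_i(0)\le0$, put all mass at $0$. Otherwise, if $F_i(1)\ge0$, put all mass at $1$. Otherwise, mix two adjacent points with $F_i(t)>0\ge F_i(t+1/n)$ so that $\mathbb E_{p_i}F_i=0$.
3. Read $y_i$, and add $\mathbb E_{t\sim p_i}\big[\mathbf 1_I(t)\big(\eta(y_i-t)-\eta^2\big)\big]\,v_iv_i^\top$ to each $S_{I,\eta}$.

Let $p_i(\cdot\mid x)$ be the distribution that round $i$ would choose if $x_i$ were replaced by $x$. The output $h(x)$ is the mean of $\frac1n\sum_ip_i(\cdot\mid x)$.

**Theorem 3.5 (Proved in Appendix B.4).** *This learner is efficient. For every $d$, every $\phi$ and every distribution in $\mathcal P_d(\phi)$,*

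$$\mathbb E\|h-g\|^2\lesssim\big(\nu\log(2/\nu)\big)^{2\alpha},\qquad \nu^2=\min\Big\{1,\ \frac{\log n}{n}+\phi^2\Big\}.$$

**Remark.** The learner does not use $s$, $L$ or $\phi$. The exponent of its running time does not depend on $m$.

## 4 How Turning Points Set the Rate

**Examples.** The table shows the risk for $\phi=0$. The middle column is attained in every dimension up to logarithms, and its exponents are optimal under Assumption 3.1. The last column applies when $d\le n^\kappa$ with $\kappa<1/(2s+1)$.

| Link class | Polynomial time | Exhaustive search |
|---|---|---|
| Lipschitz, one turning point | $n^{-1/2}$ | $n^{-2/3}$ |
| Lipschitz, $m$ turning points | $n^{-1/(m+1)}$ | $n^{-2/3}$ |
| Smoothness $s\le m$ | $n^{-s/(s+m)}$ | $n^{-2s/(2s+1)}$ |
| Smoothness $s\ge m$ | $n^{-1/2}$ | $n^{-2s/(2s+1)}$ |

The first class contains rescaled GELU, SiLU and the absolute value.

**Intuition for the Exponent.** An $s$-smooth link can oscillate with height $\rho^s$ in a window of width $\rho$, and the covariates can put substantial mass there. Missing the window costs $\rho^{2s}$. With $m$ turning points, the oscillation can have $m$ vanishing moments. An observer who cannot resolve the window then sees a trace of size only $\rho^{s+m}$. Noise and misspecification hide this trace when $\rho^{2(s+m)}\le n^{-1}+\phi^2$, which gives the exponent $s/(s+m)$.

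When $s>m$, a wide but rarely visited window is harder. If it has mass $p$, both its cost and its trace are about $p$, which gives the exponent $1/2$.

## 5 Conclusion

Under LWE, the optimal polynomial-time exponent for distribution-free single-index regression with $m\ge1$ turning points is $\min\{1/2,s/(s+m)\}$. The same exponent governs sampling noise and misspecification. Smoothness compensates for turning points up to $s=m$, and beyond that it does not improve the exponent.

## Limitations

The lower bound is conditional on LWE and identifies the exponent, not the subpolynomial factors. Its hard link varies with $n$, so it does not give the optimal rate for one fixed activation. It also does not cover monotone links. Our predictor is improper, and its running time is a large polynomial that we have not optimized.

# Appendix

## A More Related Work and Discussion

**Forecasting.** Our learner enforces a form of multicalibration [Hébert-Johnson et al., 2018] by defensive forecasting [Vovk et al., 2005]; see Noarov and Roth [2026] for a recent use in boosting. Mixing adjacent forecasts follows Foster [1999] and Gupta et al. [2022]. The potential combines matrix exponentiated gradient [Tsuda et al., 2005] with a second-order correction [Cesa-Bianchi et al., 2007]. Calibration against thresholds of the forecast is used by Okoroafor et al. [2025]. The test $z-\sigma^{-1}(t)$, which Theorem 3.4 generalizes, appears in Kakade et al. [2011] and in the omnigap of Hu et al. [2024].

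**Reductions.** Converting lattice problems into continuous samples with a hidden periodic direction is due to Bruna et al. [2021] and Gupte et al. [2022]. Rejection sampling followed by polynomial lifting is used for halfspaces by Diakonikolas et al. [2022] and Tiegel [2023], and the former also mix different periods. Absorbing the LWE error into a rounding step follows Banerjee et al. [2012]. Our addition is the cancellation of all nonzero lattice points to a prescribed order, which yields an exact exponent.

## B Theoretical Appendix

### B.1 Proof of Proposition 3.2

Hölder balls have supremum-norm entropy $O(\tau^{-1/s})$ at scale $\tau$ [Kolmogorov and Tikhomirov, 1959]. Combine such a net with a Euclidean $\tau^{1/\min\{s,1\}}$-net for $w$. This gives a class $\mathcal F$ of $[0,1]$-valued functions that approximates every model uniformly within $O(\tau)$, with $\log|\mathcal F|\lesssim\tau^{-1/s}+d\log(2/\tau)$.

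For bounded labels, least squares over a finite bounded class has risk $\lesssim\min_{f\in\mathcal F}\|f-g\|^2+(1+\log|\mathcal F|)/n$ [Györfi et al., 2002, Theorem 7.1]. Take $\tau=n^{-s/(2s+1)}$. ∎

### B.2 Proof of Theorem 3.3

**Parameters.** Put $\omega'=\min\{1,\omega\}$. For an integer $r\ge1$ and $\gamma\in\{0,r\}$, let

$$\alpha_1=4s+\gamma,\qquad\alpha_2=4s+4m+2\gamma .$$

The ratio $\alpha_1/\alpha_2$ equals $s/(s+m)$ when $\gamma=0$, and tends to $1/2$ when $\gamma=r\to\infty$. We can therefore fix $r$ and $\gamma$ so that

$$\beta\alpha_2>\omega'\alpha_1. \tag{2}$$

For a constant $K\ge2$ to be chosen later and a small constant $c_1>0$, set

$$\delta=k^{-K},\qquad\lambda=\delta^{r-\gamma},\qquad\rho=\frac{\delta^2}{rk^4},\qquad\varepsilon=c_1\rho^s .$$

In this section $k$ is large, and implicit constants may depend on $r$ but not on $K$.

**Lemma B.1 (An oscillating bump).** *There is $\psi\in C^{\ell+1}(\mathbb R)$ with at most $m$ turning points and bounded derivatives of orders $0,\dots,\ell+1$, such that $H(v)=\psi(\|v\|_2^2)$ on $\mathbb R^r$ has the following properties. It is Lipschitz and supported on the unit ball, $|H|\le1$, and $H(0)\ne0$. Moreover, $\int HP=0$ for every polynomial $P$ of degree less than $2m$.*

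*Proof.* Apply the Laplacian $m$ times to $(1-\|v\|_2^2)_+^{2m+\ell+2}$, and normalize the result to get $H$ with $|H|\le1$. It is continuously differentiable and supported on the unit ball. Integration by parts gives the vanishing moments. Only the term $\|v\|_2^{2m}$ of the binomial expansion contributes at the origin, so $H(0)\neq0$.

On functions of $u=\|v\|_2^2$, the Laplacian acts as $4u\partial_u^2+2r\partial_u$. Each application lowers the degree in $u$ by one, and lowers the order of vanishing at $u=1$ by at most two. Hence $H=p(u)$ on the ball, where $p(u)=J(u)(1-u)^{\ell+2}$ and $\deg J\le m$. The derivative $p'$ is $(1-u)^{\ell+1}$ times a nonzero polynomial of degree at most $m$. It therefore has at most $m$ zeros in $(-\infty,1)$.

Let $\vartheta\ge0$ be smooth, equal to $0$ on $(-\infty,-1]$ and to $1$ on $[0,\infty)$. Define $\psi(u)=-\int_u^1\vartheta p'$ for $u<1$, and $\psi(u)=0$ for $u\ge1$. Then $\psi=p$ on $[0,1]$, its derivative changes sign at most $m$ times, and it has the stated regularity. ∎

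The hard link is

$$\sigma(u)=\frac12+\frac{\varepsilon\,\psi(u/\rho)}{2(1+\lambda)}.$$

Since $\varepsilon=c_1\rho^s$ and $\psi^{(\ell)}$ is bounded and Lipschitz, we have $\sigma\in\Sigma(m,s,L)$ for small enough $c_1$.

**The sampler.** One attempt consumes $r$ LWE samples $(\mathbf a_l,b_l)$, with entries represented in $\{0,\dots,q-1\}$.

1. Add an independent uniform $[0,1)$ variable to every entry and divide by $q$. The vectors $\mathbf a_l$ become the rows of a uniform matrix $U\in[0,1)^{r\times k}$. The scalars $b_l$ become a vector $\theta\in[0,1)^r$.
2. Draw $B=(I_r+E)/k$. The entries of $E$ are independent, with a fixed piecewise polynomial $C^{2m}$ density supported on $[-\frac1{2r},\frac1{2r}]$.
3. Draw $X'$ uniformly from $[-1-\frac2k,1+\frac2k]^{r\times k}$ and set $X=B(\lfloor B^{-1}X'\rfloor+U)$. Abort unless $X\in[-1,1]^{r\times k}$.
4. Let $\bar\theta\in[-\frac12,\frac12)^r$ be congruent to $\theta$ modulo $1$, and put $V=B\bar\theta/\delta$. Toss a fair coin. On heads, accept if $\|V\|_2\le1$, and draw $Y\in\{\pm1\}$ with mean $\varepsilon H(V)$. On tails, accept with probability $\lambda$, and draw a uniform sign $Y$.
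5. On acceptance, output $x=X^\top X/(rk)\in\mathbb R^{k^2}$ and $y=(1+Y)/2$. Note that $\|x\|_2\le1$.

The singular values of $B$ lie in $[\frac1{2k},\frac3{2k}]$, and its absolute row sums are at most $\frac3{2k}$. Step 3 resamples $X'$ uniformly within its cell $B(N+[0,1)^{r\times k})$, where $N$ is an integer matrix. Every cell that meets the smaller cube lies inside the larger one. So, given $B$, the matrix $X$ has constant density $(2+4/k)^{-rk}$ on the smaller cube.

It follows that step 3 succeeds with probability $(1+2/k)^{-rk}\ge\exp(-2r)$. Conditionally on success, $X$ is uniform and independent of $B$, and $B$ keeps its original law. Each attempt produces an output with probability $\gtrsim\lambda$.

**The null case.** Here $\theta$ is uniform and independent of $(X,B)$. Given $(X,B)$, the vector $V$ is uniform on a parallelepiped that contains the unit ball. Since $\int H=0$, the outputs satisfy $\mathbb E[Y\mid x]=0$.

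**The planted case.** With probability $1-o(1)$, we have $\xi\neq0$, and all entries of $\xi$ and all of the polynomially many errors are at most $k$ in absolute value. Fix such a secret and such errors. Put $Z=X\xi$ and

$$\theta^*=U\xi\bmod1=B^{-1}Z\bmod 1 .$$

Before conditioning on step 3, $\theta^*$ is uniform on the torus and independent of $B$. Each coordinate of $\theta$ is within $3k^2/q$ of that of $\theta^*$, modulo $1$.

The *ideal sampler* uses $\theta^*$ in place of $\theta$. Whenever either version has $\|V\|_2\le1$, the two values of $V$ differ by $O(k^2/(\delta q))$. The ideal $V$ has bounded density and $H$ is Lipschitz. Thus one attempt can be coupled with its ideal version so that

$$\Pr[\text{the results differ}]\lesssim k^2/(\delta q). \tag{3}$$

Let $w=\xi\xi^\top/k^3$. Then $\|w\|_2\le1$ as a vector in $\mathbb R^{k^2}$, and $\langle w,x\rangle/\rho=\|Z\|_2^2/\delta^2$. Define

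$$f(x)=2\sigma(\langle w,x\rangle)-1=\frac{\varepsilon H(Z/\delta)}{1+\lambda}.$$

**Lemma B.2 (Only the origin survives).** *Let $G(x)=\mathbb E[Y\mid x]$ for an output of the ideal sampler, and let $C_1=8s+4m+3r+1$. Then*

$$\|G-f\|_\infty^2\le\phi_*^2:=k^{-K\alpha_2+C_1},\qquad\|f\|^2\ge S_*^2:=k^{-K\alpha_1-C_1}.$$

*Proof.* Condition on success in step 3. Since $2k\delta<1/2$, we have $\|V\|_2\le1$ exactly when $\|Z-Bj\|_2\le\delta$ for some $j\in\mathbb Z^r$. This $j$ is unique, and then $V=(Z-Bj)/\delta$. With $A(Z)=\Pr_B[\|V\|_2\le1]$, we obtain

$$\mathbb E[Y\mid X,\text{ accept}]=\frac{\varepsilon}{A(Z)+\lambda}\sum_{j\in\mathbb Z^r}\mathbb E_BH\Big(\frac{Z-Bj}{\delta}\Big). \tag{4}$$

If $\|Z\|_2\le\delta$, then $A(Z)=1$ and only $j=0$ contributes, so (4) equals $f$. If $\|Z\|_2>\delta$, then both $f$ and the term $j=0$ vanish.

For $j\ne0$, choose $l$ with $|j_l|=\|j\|_\infty$ and condition on all columns of $E$ except the $l$-th. Then $Bj$ has a density $\pi$ that is a translate of a fixed $C^{2m}$ density dilated by $j_l/k$. Its derivatives of order $2m$ are $O((k/\|j\|_\infty)^{r+2m})$. The conditional expectation of the $j$-th term is

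$$\delta^r\int H(v)\,\pi(Z-\delta v)\,dv .$$

Expand $\pi$ around $Z$. The Taylor polynomial of degree $2m-1$ integrates to zero by Lemma B.1, so this term is $O((k\delta/\|j\|_\infty)^{r+2m})$. The sum over $j\neq0$ converges because $m\ge1$. Averaging (4) over $X$ given $x$ yields

$$\|G-f\|_\infty\lesssim\varepsilon(k\delta)^{r+2m}/\lambda\lesssim k^{r+2m}\delta^{2s+2m+\gamma}.$$

Squaring proves the first claim.

For the second claim, an accepted $X$ has density $(A(Z)+\lambda)/(\mathbb EA+\lambda)$ relative to the uniform law. Since $\theta^*$ is uniform and step 3 succeeds with constant probability, $\mathbb EA\lesssim(k\delta)^r\le k^r\lambda$. The density is thus $\gtrsim1/(k^r\lambda)$ on $\{\|Z\|_2\le\delta\}$.

Under the uniform law, the coordinates of $Z$ are independent and supported in $[-k^2,k^2]$. Each is a sum of independent centered uniform variables, so it has a symmetric unimodal density. Hence $\Pr[\|Z\|_\infty\le c'\delta]\ge(c'\delta/k^2)^r$. For a small constant $c'$, we have $|H(Z/\delta)|\ge|H(0)|/2$ on this event. Therefore

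$$\|f\|^2\gtrsim\frac{\varepsilon^2\delta^r}{k^{3r}\lambda}\gtrsim k^{-8s-3r}\delta^{4s+\gamma}.\qquad∎$$

**The distinguisher.** Suppose a learner contradicts the theorem. We enforce its polynomial time bound on all inputs and clip its predictions to $[0,1]$. Take

$$n=\big\lceil k^{(K\alpha_2-C_1-1)/\omega'}\big\rceil,\qquad\text{so that}\qquad n^{\omega'}\phi_*^2\to0 .$$

By (2) and $\alpha_2>\alpha_1$, a large enough constant $K$ ensures

$$n^{-\beta}=o(S_*^2),\qquad\phi_*=o(S_*),\qquad d=k^2\le n^\kappa .$$

Train the learner on $n$ outputs of the sampler, and put $\tilde h=2h-1$. Average $Y\tilde h(x)$ over $n'=\lceil k/S_*^4\rceil$ further outputs. Answer "planted" if the average exceeds $S_*^2/4$.

With probability $1-o(1)$, $M=\lceil k(n+n')/\lambda\rceil$ attempts supply enough outputs. The number $M$ is polynomial in $k$ and does not depend on $q$. Choose the constant in Assumption 3.1 so that $q\ge k^3M/\delta$. By (3), we may then replace the planted sampler by the ideal one at a cost of $o(1)$ in probability. The ideal outputs are i.i.d. given $\xi$. The learner reads only polynomially many bits, so the sampler can be simulated in polynomial time with a further $o(1)$ error.

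In the null case, $\mathbb E[Y\tilde h(x)\mid h]=0$. Chebyshev's inequality shows that the answer is "null" with probability $1-o(1)$.

In the planted case, there are two possibilities.

- If $\omega\le1$, then $\phi_*\le\phi_n$. The output law belongs to $\mathcal P_d(\phi_n)$, and the learner's guarantee applies directly.
- If $\omega>1$, consider the law with the same covariate marginal and $\mathbb E[Y\mid x]=f(x)$. It belongs to $\mathcal P_d(0)$, so the guarantee applies to it. All label probabilities lie in $[1/4,3/4]$, so the KL divergence between the two training samples is $O(n\phi_*^2)=o(1)$. By Pinsker's inequality, their total variation distance is $o(1)$.

In either case, Markov's inequality and $\phi_*=o(S_*)$ give $\|\tilde h-f\|=o(S_*)$ with probability $1-o(1)$. On this event, Lemma B.2 gives

$$\mathbb E[Y\tilde h(x)\mid h]=\langle G,\tilde h\rangle\ge\|f\|^2-o(S_*)\|f\|-o(S_*^2)\ge S_*^2/2 .$$

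By Chebyshev's inequality, the answer is "planted" with probability $1-o(1)$. This contradicts Assumption 3.1. ∎

### B.3 Proof of Theorem 3.4

Write $R(z)=\sigma(z)-t$, so that $|R|\le2$.

**Lemma B.3 (Roots control the residual).** *Let $s\le m$, and let $r_1,\dots,r_k\in[-1,1]$ be distinct zeros of $R$, with $0\le k\le m$. Then $|R(z)|^{m/s}\lesssim\prod_{i\le k}|z-r_i|$ for all $z\in[-1,1]$.*

*Proof.* The case $k=0$ is immediate. Order the zeros so that $d_i=|z-r_i|$ is nondecreasing. If $1\le k\le\ell$, the interpolation remainder formula gives $|R(z)|\le L\prod_id_i$. The claim follows since $m/s\ge1$.

If $k\ge\ell+1$, the same formula gives $|R(z)|\le|R^{(\ell)}(u)|\,d_1\cdots d_\ell$ for some $u$ in the convex hull of $z,r_1,\dots,r_\ell$. By Rolle's theorem, $R^{(\ell)}$ vanishes at some $u'$ in the convex hull of $r_1,\dots,r_{\ell+1}$. Since $|u-u'|\le2d_{\ell+1}$,

$$|R(z)|\lesssim d_1\cdots d_\ell\,d_{\ell+1}^{\,s-\ell}\le(d_1\cdots d_k)^{s/k}.$$

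The last inequality uses the ordering of the $d_i$. Finally, $|R|^{m/s}\lesssim|R|^{k/s}$. ∎

*Proof of the theorem.* Removing the values $\sigma(a_i)$ leaves at most $m+3$ intervals of levels. Fix one of them, $I_*$. Each $\sigma(a_i)-t$ has constant sign for $t\in I_*$. Let $\varsigma_\pm$ be the sign of $\sigma(\pm1)-t$.

Call a piece *crossed* if the signs at its endpoints differ. On each crossed piece $i$, let $r_i(t)$ be the leftmost zero of $R$. It is interior to the piece and monotone in $t$. Put

$$P_t(z)=\varsigma_+\prod_{i\text{ crossed}}(z-r_i(t)).$$

The functions $R$ and $P_t$ have the same sign at $z=1$. Both keep their sign on uncrossed pieces and reverse it across each $r_i(t)$. Hence $RP_t\ge0$ on $[-1,1]$.

**At most $m$ crossings.** Take $T_t=P_t$ and $\mu=c=0$. The coefficients are sums of products of bounded monotone functions of $t$, so their $BV$ norms are $O(1)$. Lemma B.3 gives (1).

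**Exactly $m+1$ crossings.** Put $c=a_1$, so that $r_1(t)<c<r_{m+1}(t)$. For each scale $\Delta\in\{\nu,2\nu,4\nu,\dots\}$ with $\Delta\le8$, define

$$A_\Delta=\{t\in I_*:\ |r_i(t)-c|\le\Delta/2\text{ for all }i\},$$

$$A^\pm_\Delta=\{t\in I_*:\ \varsigma_\pm(\sigma(z)-t)\ge\nu\Delta^{-m}\text{ for all }z\in[-1,1]\text{ with }\pm(z-c)\ge\Delta\}.$$

The set $A_\Delta$ is an interval because the $r_i$ are monotone. The sets $A_\Delta^\pm$ are intervals because their constraints are linear in $t$. Together they cut $I_*$ into $O(\log(2/\nu))$ intervals on which membership in every set is constant.

Fix such an interval $I$. Let $\Delta$ be the smallest scale with $I\subseteq A_\Delta\cap A_\Delta^+\cap A_\Delta^-$. It exists because the largest scale exceeds $4$. We will take

$$T_t(z)=\frac{\varsigma_+}{\Delta}\prod_{i=1}^{m+1}(z-\tilde r_i(t)),\qquad\mu=\frac{\varsigma_+}{\Delta},$$

where $\tilde r_i=r_i$, except that one root is shifted in Case 3 below. We first show that

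$$RT_t\ge c'|R|^{1+m/s}-C\nu. \tag{5}$$

By Lemma B.3, (5) holds at $z$ whenever $RT_t\ge0$, one root of $T_t$ is at distance at least $\Delta/8$ from $z$, and the other $m$ roots are unshifted. By minimality of $\Delta$, one of the following cases applies.

*Case 1: $\Delta=\nu$.* If $|z-c|>\Delta$, every root is at distance at least $\Delta/2$. Otherwise every root is within $3\Delta/2$ of $z$. Lemma B.3 then gives $|R|^{1+m/s}\lesssim\Delta^m\le\nu$, while $RT_t\ge0$.

*Case 2: $\Delta>\nu$ and $I$ is disjoint from $A_{\Delta/2}$.* Then $r_{m+1}-r_1>\Delta/4$. Every $z$ is at distance at least $\Delta/8$ from one of these two roots.

*Case 3: $\Delta>\nu$, $I\subseteq A_{\Delta/2}$, and $I$ is disjoint from $A^+_{\Delta/2}$ or from $A^-_{\Delta/2}$.* By reflection, assume the former. Set $\tilde r_{m+1}=r_{m+1}+\Delta/8$, and let $N_t=[r_{m+1},r_{m+1}+\Delta/4]$.

For $z\notin N_t$, the shift does not change the sign of $T_t(z)$, and $|z-\tilde r_{m+1}|\ge\Delta/8$. So (5) holds there.

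Since $t\notin A^+_{\Delta/2}$, some $z_0\in[-1,1]$ satisfies

$$z_0\ge c+\Delta/2\ge r_{m+1}+\Delta/4,\qquad\varsigma_+R(z_0)<2^m\nu\Delta^{-m}.$$

The function $\varsigma_+R$ is nondecreasing on the last piece and vanishes at $r_{m+1}$. Hence $|R|\lesssim\nu\Delta^{-m}$ on $N_t$. All roots are within $\Delta$ of every $z\in N_t$, so $|T_t|\le\Delta^m$ there, and $|R|^{m/s}\lesssim\Delta^m$ by Lemma B.3. Thus both $|RT_t|$ and $|R|^{1+m/s}$ are $O(\nu)$ on $N_t$. This completes the proof of (5).

In all three cases, each $\tilde r_i(t)-c$ is monotone in $t$ and at most $\Delta/2$ in absolute value. If $|z-c|\ge\Delta$, then $RT_t\ge0$ and $|R|\ge\nu\Delta^{-m}$. Using $m\ge1$, we get

$$RT_t\ge\frac{\nu}{\Delta^{m+1}}\Big(\frac{|z-c|}{2}\Big)^{m+1}\ge2^{-m-1}\nu\mu^2(z-c)^2 .$$

Averaging this with (5) proves (1) for such $z$. If $|z-c|<\Delta$, then $\nu\mu^2(z-c)^2\le\nu$, and (1) follows from (5) alone.

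Finally, expand $T_t$ in powers of $z-c$. Every coefficient below the leading one is $\pm\Delta^{-1}$ times a sum of products of $j\ge1$ of the functions $\tilde r_i-c$. Each such product has $BV$ norm $O(\Delta^j)=O(\Delta)$. Hence $\|b_j\|_{BV}\lesssim1$. Also $|\mu|=1/\Delta\le1/\nu$. ∎

### B.4 Proof of Theorem 3.5

**Lemma B.4 (The potential stays bounded).** *For every data sequence, all final matrices satisfy $\lambda_{\max}(S_{I,\eta})\lesssim\log n$.*

*Proof.* Let $W_i=\sum_{(I,\eta)}\operatorname{tr}\exp(S_{I,\eta})$ after round $i$, so that $W_0=n|\mathcal A|$. For $\|v\|_2\le1$ and real $a$, convexity gives $\exp(avv^\top)\preceq I_n+(e^a-1)vv^\top$. The Golden–Thompson inequality $\operatorname{tr}e^{S+S'}\le\operatorname{tr}(e^Se^{S'})$ then yields

$$\operatorname{tr}\exp(S+avv^\top)\le\operatorname{tr}\exp(S)+(e^a-1)\,v^\top\exp(S)v .$$

Let $a$ be the coefficient in step 3 of the learner. Jensen's inequality and the bound $e^{b-b^2}\le1+b$ for $|b|\le1/2$ give $e^a-1\le\mathbb E_{t\sim p_i}[\mathbf 1_I(t)\,\eta(y_i-t)]$. Summing over $\mathcal A$,

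$$W_i-W_{i-1}\le\mathbb E_{t\sim p_i}[(y_i-t)F_i(t)].$$

The right side is nonpositive in the first two cases of step 2. In the third case it is at most $W_{i-1}/n$, because $\mathbb E_{p_i}F_i=0$, the support of $p_i$ has diameter at most $1/n$, and $|F_i|\le W_{i-1}$. Therefore $W_n\le e\,n|\mathcal A|$, and $|\mathcal A|=O(n^2\log n)$. ∎

Fix $\sigma$ and $w$ as in the definition of $\mathcal P_d(\phi)$. Draw the training sample, a fresh covariate $x$, a uniform index $i\in\{1,\dots,n\}$, and $t\sim p_i(\cdot\mid x)$. Put $z=\langle w,x\rangle$. Expectations below are over this whole experiment.

**Lemma B.5 (Variance-sensitive calibration).** *Let $I$ be a set of consecutive grid points. Let $Q$ be a polynomial of degree at most $m$ with coefficients $O(1)$, and put $V_Q=\mathbb E[\mathbf 1_I(t)Q(z)^2]$. Then*

$$\big|\mathbb E[\mathbf 1_I(t)(g(x)-t)Q(z)^2]\big|\lesssim\sqrt{\frac{V_Q\log n}{n}}+\frac{\log n}{n}.$$

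*Proof.* Let $\Phi(x)=2^{-m/2}(1,x)^{\otimes m}$. For $j\le m$,

$$\langle w,x\rangle^j=2^{m/2}\big\langle(0,w)^{\otimes j}\otimes(1,0)^{\otimes(m-j)},\Phi(x)\big\rangle .$$

So $Q(\langle w,x\rangle)$ is a linear functional of $\Phi(x)$ with norm $O(1)$. With $\mathbf e_i$ the standard basis of $\mathbb R^n$, the vectors $(\Phi(x_i),\mathbf e_i)/\sqrt2$ have the same Gram matrix $\Gamma$ as the $v_i$. Hence there is $u\in\mathbb R^n$ with $\|u\|_2\lesssim1$ and $\langle u,v_i\rangle=Q(\langle w,x_i\rangle)$ for all $i$.

Applying Lemma B.4 to $u^\top S_{I,\eta}u$ gives, for every sample,

$$\sum_{i=1}^n\mathbb E_{t\sim p_i}\big[\mathbf 1_I(t)\big(\eta(y_i-t)-\eta^2\big)\big]\,Q(\langle w,x_i\rangle)^2\le C\log n .$$

Take expectations. Since $p_i$ does not depend on $y_i$, we may replace $y_i$ by $g(x_i)$. Since $x_i$ is independent of earlier rounds, we may then replace it by $x$. Using both signs of $\eta$,

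$$\big|\mathbb E[\mathbf 1_I(t)(g(x)-t)Q(z)^2]\big|\le|\eta|V_Q+\frac{C\log n}{n|\eta|}.$$

If $V_Q\le4\log n/n$, take $|\eta|=1/2$. Otherwise take $|\eta|$ within a constant factor of $\sqrt{\log n/(nV_Q)}$, which is possible because $V_Q\lesssim1$. ∎

*Proof of the theorem.* If $s>m$, then $\Sigma(m,s,L)\subseteq\Sigma(m,m,L)$. We may therefore assume $s\le m$, so that $\alpha=s/(s+m)$. We may also assume $\nu<1$, since the risk is at most $1$.

Choose $\zeta\in[0,1/n]$ so that no point of $\mathcal G-\zeta$ equals any $\sigma(a_i)$. Put $R=\sigma(z)-(t-\zeta)$. The difference between $R$ and $g(x)-t$ has $L^2$ norm at most $\phi+1/n\le2\nu$. Lemma B.5, Cauchy–Schwarz and $|Q|\lesssim1$ give

$$\big|\mathbb E[\mathbf 1_IRQ^2]\big|\lesssim\nu\sqrt{V_Q}+\nu^2. \tag{6}$$

Apply (6) to $Q=z^j+1$ and $Q=z^j-1$, and subtract. This gives $|\mathbb E[\mathbf 1_IRz^j]|\lesssim\nu$ for every $j\le m$ and every $I$. A function $b$ on $I$ is a linear combination of indicators of subintervals, with total absolute weight at most $\|b\|_{BV}$. Hence

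$$\big|\mathbb E[\mathbf 1_I\,b(t)Rz^j]\big|\lesssim\nu\|b\|_{BV}. \tag{7}$$

Next, for $c\in[-1,1]$, apply (6) to $Q=(z-c)^m\pm(z-c)$ and subtract. Both polynomials satisfy $|Q|\lesssim|z-c|$, so

$$\big|\mathbb E[\mathbf 1_IR(z-c)^{m+1}]\big|\lesssim\nu\sqrt{\mathbb E[\mathbf 1_I(z-c)^2]}+\nu^2. \tag{8}$$

Now take one interval from Theorem 3.4, with its $c$, $\mu$ and $T$. Let $I$ be the set of grid points $t$ for which $t-\zeta$ lies in that interval, and put $D=\mu^2\,\mathbb E[\mathbf 1_I(z-c)^2]$. By (7), (8) and $|\mu|\le1/\nu$,

$$\big|\mathbb E[\mathbf 1_IR\,T_{t-\zeta}(z)]\big|\lesssim\nu(1+\sqrt D).$$

Combining this with (1) gives

$$\mathbb E[\mathbf 1_I|R|^{1+m/s}]+\nu D\le C'\nu(1+\sqrt D).$$

Since $C'\sqrt D-D\le C'^2/4$, we conclude that $\mathbb E[\mathbf 1_I|R|^{1+m/s}]\lesssim\nu$. Summing over the intervals,

$$\mathbb E|R|^{1+m/s}\lesssim\nu\log(2/\nu).$$

Because $1+m/s\ge2$, it follows that $\mathbb ER^2\lesssim(\nu\log(2/\nu))^{2\alpha}$. The prediction $h(x)$ is the conditional mean of $t$ given $x$ and the sample. Jensen's inequality therefore gives

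$$\mathbb E\|h-g\|^2\le\mathbb E(t-g(x))^2\le2\,\mathbb ER^2+8\nu^2\lesssim(\nu\log(2/\nu))^{2\alpha}.$$

It remains to check efficiency. Training uses one Gram matrix, its Cholesky factor and $n|\mathcal A|$ exponentials of $n\times n$ matrices of norm at most $n$. Evaluation recomputes one Cholesky row and steps 1–2 for each round. All eigenvalues of $\Gamma$ lie in $[1/2,n]$. An error of $W_{i-1}/n$ in $F_i$ only changes the growth factor in Lemma B.4 to $1+O(1/n)$. Thus $\mathrm{poly}(n,d)$ bits of precision and $\mathrm{poly}(n,d)$ time suffice. ∎
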